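# Server-Side Stepsizes Can Replace Drift Correction in Federated Optimization, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Known federated methods that turn similarity of the clients' Hessians into a faster linear rate modify local training, through control variates or corrected subproblems. We ask whether this is necessary. Suppose that stateless clients run at most $K$ steps of plain gradient descent and the server sees only their average. We show that the number of rounds needed to reach a small accuracy $\varepsilon$ on $L$-smooth, $\mu$-strongly convex problems is

$$\tilde\Theta\Big(\sqrt{\Lambda/\mu}\,\log\tfrac1\varepsilon\Big),\qquad \Lambda=\min\Big\{L,\ \tfrac LK+\delta+\sqrt{Q\zeta_*}\Big\},$$

whenever $\Lambda/\mu$ exceeds a constant. Here $\delta$ is the Hessian dissimilarity, $Q$ is the Lipschitz constant of the Hessian, and $\zeta_*$ is the gradient heterogeneity at the optimum. Our method starts local training from two nearby models and multiplies the difference of the results by large server stepsizes. On quadratics it matches the best drift-corrected methods up to logarithmic factors, however far apart the clients' minimizers are. Our lower bound covers servers that combine past updates with polynomially bounded, possibly coordinatewise, stepsizes. It shows that the term $\sqrt{Q\zeta_*}$ is unavoidable even when all clients have the same Hessian.

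## 1 Introduction

When a model is trained on data held by many parties, communication is usually more expensive than computation. The standard response is to let each party train for a while before synchronizing. If the data differ, however, each party moves toward its own solution. Understanding when local training still saves communication is a long-standing problem in the field (Kairouz et al., 2021; Woodworth et al., 2020).

### 1.1 Federated learning with unmodified clients

Many systems follow the template of FedAvg (McMahan et al., 2017) and FedOpt (Reddi et al., 2021). A client receives one model, runs an ordinary optimizer on its own loss, and keeps no state. The server learns only the average of the results. All design freedom then lies with the server, and we study how much this freedom is worth.

### 1.2 Problem formulation

The goal is to solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big],$$

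where $f_m$ is the loss of client $m$. In one **round**, the server chooses a model $x$, a client stepsize $\gamma\in(0,1/L]$ and a number of local steps $1\le k\le K$. It receives

$$\Phi_k(x):=\frac1M\sum_{m=1}^M G_m^k(x),\qquad G_m(x):=x-\gamma\nabla f_m(x),$$

where $G_m^k$ is the $k$-fold composition. Equivalently, it receives the *pseudo-gradient* $g=(x-\Phi_k(x))/(\gamma k)$. For $k=1$ this is $\nabla f(x)$. We set $\Phi_0(x)=x$.

### 1.3 Known ways of handling heterogeneity

**Plain local training.** The fixed point of $\Phi_K$ is in general not a minimizer of $f$ (Charles and Konečný, 2021). Hessian similarity and third-order smoothness improve the guarantees of FedAvg (Patel et al., 2024, 2025; Luo et al., 2025), but the resulting complexities remain polynomial in $1/\varepsilon$ in general.

**Drift correction.** DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020; Tovmasyan et al., 2026) add a client-specific correction to the local gradients. Accelerated methods with corrected subproblems need $O(\sqrt{\delta/\mu}\log\frac1\varepsilon)$ rounds (Kovalev et al., 2022; Jiang et al., 2024). This matches the lower bound of Arjevani and Shamir (2015).

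**Server stepsizes.** Malinovsky, Mishchenko and Richtárik (2022) showed that a short local pass approximates the gradient at its starting point, so that the server can rescale it by a large stepsize. This removes the effect of drift without control variates. It also removes the benefit of local training, since the method approaches gradient descent. Khaled et al. (2025) analyze server stepsizes and momentum for identically distributed clients.

**Other server-side remedies.** Richardson–Romberg extrapolation cancels the leading term of the bias (Mangold et al., 2025). FedChain switches to a method without local steps once heterogeneity dominates (Hou et al., 2022). Neither gives a linear rate better than that of accelerated gradient descent (AGD).

## 2 Summary of Contributions

With unmodified clients, existing theory offers either a benefit from local steps or linear convergence to the true solution. To our knowledge, the following question has remained open.

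> Can the server alone obtain both, or must the clients correct their drift in order to exploit Hessian similarity?

We answer it for convex losses, exact local gradients and full participation.

- **New algorithm.** We propose Tandem (Section 4). It builds on the idea of Malinovsky et al. (2022) that a small displacement produced by the clients carries derivative information, which a separate server stepsize can amplify. We apply this idea one derivative higher: amplified differences of local runs give approximate Newton steps.

- **Complexity analysis.** Tandem attains the rates of AGD with $L$ replaced by $L/K+\delta+\sqrt{Q\zeta_*}$, up to logarithms and a term involving the initial distance (Theorems 1 and 2).

- **No drift correction is needed for quadratics.** When $Q=0$, our bounds do not depend on gradient heterogeneity.

- **Drift correction is needed beyond a threshold.** All three terms in $\Lambda$ are necessary (Theorem 3). The bound allows adaptive stepsizes, momentum and Adam-type scaling on the server.

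**Table 1.** Rounds needed in the strongly convex regime. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(L/\mu)$. Terms independent of $\varepsilon$ are omitted.

| Method | Unmodified clients | Rounds | Reference |
|---|---|---|---|
| FedAvg under similarity | yes | polynomial in $1/\varepsilon$ | Patel et al. (2024, 2025) |
| Nastya, $\gamma\to0$ | yes | $O(\frac L\mu\log\frac1\varepsilon)$ | Malinovsky et al. (2022) |
| AGD | yes | $O(\sqrt{L/\mu}\log\frac1\varepsilon)$ | Nesterov (2018) |
| Accelerated drift correction | no | $O(\sqrt{\delta/\mu}\log\frac1\varepsilon)$ | Kovalev et al. (2022); Jiang et al. (2024) |
| Tandem | yes | $\tilde O(\sqrt{\Lambda/\mu}\log\frac1\varepsilon)$ | **Theorem 1** |
| Lower bound | yes | $\tilde\Omega(\sqrt{\Lambda/\mu}\log\frac1\varepsilon)$ | **Theorem 3** |

## 3 Preliminaries

Norms are Euclidean for vectors and spectral for matrices.

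### 3.1 Convexity and smoothness

**Assumption 1.** Each $f_m$ is twice continuously differentiable, with $0\preceq\nabla^2f_m\preceq LI$. The Hessian of $f$ is $Q$-Lipschitz. The function $f$ has a minimizer $x_*$ with value $f_*$, and the initial model satisfies $\|x_0-x_*\|\le D$.

### 3.2 Measures of data heterogeneity

**Definition 1 (Gradient heterogeneity).** We write
$$\zeta(x):=\Big(\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f(x)\|^2\Big)^{1/2}.$$

**Assumption 2.** We have $\|\nabla^2f_m(x)-\nabla^2f(x)\|\le\delta$ for all $m$ and $x$, and $\zeta(x_*)\le\zeta_*$.

Gradient heterogeneity is thus bounded only at the optimum.

### 3.3 Server methods

**Definition 2 (Gain).** A *server method with gain $B$* runs rounds from points $\xi_0=x_0,\xi_1,\dots,\xi_{R-1}$, receives pseudo-gradients $g_0,\dots,g_{R-1}$, and outputs $\xi_R$. For $1\le r\le R$, the points satisfy

$$\xi_r-x_0=\sum_{i<r}\Big(U_{r,i}(\xi_i-x_0)+\tfrac1LV_{r,i}\,g_i\Big),\qquad \sum_{i<r}\big(\|U_{r,i}\|+\|V_{r,i}\|\big)\le B,$$

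where $U_{r,i}$ and $V_{r,i}$ are diagonal matrices. These matrices, and the values of $\gamma$ and $k$ in each round, may be chosen adaptively or at random.

This class contains FedAvg with server stepsize schedules, server momentum, Richardson–Romberg extrapolation and FedAdam, provided their multipliers are bounded. Our lower bound depends only on $\log B$.

## 4 The Tandem Algorithm

Assume that $K=2^J$, rounding down if necessary, and put $\ell:=J+1$. The parameters are

$$\bar\zeta:=\zeta_*+9\delta D,\qquad \frac1\tau:=\max\Big\{\frac LK,\ 8\ell\delta,\ 13\sqrt{\ell Q\bar\zeta}\Big\},\qquad \gamma:=\frac\tau K,\qquad \eta:=\frac\tau2. \tag{1}$$

**Algorithm 1 (Tandem).** Set $y_0=z_0=x_0$ and $A_0=0$. For $t=0,\dots,T-1$:

1. Let $a_t>0$ solve $a_t^2=\eta(A_t+a_t)$. Set $A_{t+1}=A_t+a_t$ and $x_t=(A_ty_t+a_tz_t)/A_{t+1}$.
2. Run one round and compute $g=(x_t-\Phi_K(x_t))/\tau$.
3. If $\|g\|\ge2\bar\zeta$, set $y_{t+1}=\Phi_K(x_t)$ and $v_t=g$.
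4. Otherwise, obtain $\Phi_{2^j-1}(x_t)$ for $j=1,\dots,J$. Set $w=x_t$ and repeat $8\ell$ times:
$$x'=x_t-\gamma\Big(\nabla f(w)+\frac{w-x_t}{\tau}\Big),\qquad w\leftarrow w+\frac25\sum_{j=0}^J2^j\big(\Phi_{2^j-1}(x')-\Phi_{2^j-1}(x_t)\big). \tag{2}$$
Then set $y_{t+1}=w$ and $v_t=\nabla f(w)$.
5. Set $z_{t+1}=z_t-a_tv_t$.

One iteration uses at most $2+J+8\ell^2\le10\ell^2$ rounds. In each of them, all clients start from the same model and run plain gradient descent.

Steps 1 and 5 are the acceleration scheme of Monteiro and Svaiter (2013) with a fixed proximal parameter. Treating a whole inner run as one step of such a scheme also appears in Allen-Zhu (2018). Step 3 accepts the FedAvg update when it is long compared with the drift. Step 4 handles the remaining case, in which plain FedAvg can stall.

## 5 Warm-up: How to Cancel the Drift on Quadratics

Let $f_m(x)=\frac12x^\top H_mx-b_m^\top x$, and let $H$ be the average of the $H_m$. The map $\Phi_k$ is affine, and the vectors $b_m$ enter only its constant term. Hence, for every vector $r$,

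$$\Phi_k(x-\gamma r)-\Phi_k(x)=-\frac\gamma M\sum_{m=1}^M(I-\gamma H_m)^k\,r.$$

The drift has cancelled exactly. If $\gamma k\delta$ is small, the right-hand side is close to $-\gamma(I-\gamma H)^kr$.

Local training has damped the components of $r$ with curvature above $1/(\gamma k)$. The server can therefore multiply this tiny difference by a stepsize of order $k$. Summing over dyadic values of $k$ covers all curvature scales and approximates $-(H+I/\tau)^{-1}r$ within a constant factor. This is update (2).

Differencing a black-box map is familiar from Jacobian-free Newton methods (Knoll and Keyes, 2004). Inverses were approximated by short sums of exponentials by Sachdeva and Vishnoi (2013), among others. Dandi et al. (2022) also shift the start of local training, but their shift differs from client to client.

### 5.1 Extending the intuition beyond quadratics

In local time $\tau$, a client drifts by about $\zeta_*\tau$. This changes the Hessian it sees by about $Q\zeta_*\tau$. The argument above needs the total Hessian error $\delta+Q\zeta_*\tau$ to be small compared with $1/\tau$, which suggests $1/\tau\gtrsim\delta+\sqrt{Q\zeta_*}$. The next two sections confirm this heuristic from both sides.

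## 6 Theory

### 6.1 Strongly convex regime

**Theorem 1.** Let Assumptions 1 and 2 hold, let $f$ be $\mu$-strongly convex, and let $0<\varepsilon\le D^2/4$. Run Tandem in stages $i=0,1,\dots$, starting each from the last point $y_T$ of the previous one. In stage $i$, use (1) with $2^{-i}D$ in place of $D$, and take $T=\lceil\sqrt{32/(\mu\tau)}\rceil$. Then a point with $\|\hat x-x_*\|^2\le\varepsilon$ is found within

$$O\left(\ell^{5/2}\left[\sqrt{1+\frac{L/K+\delta+\sqrt{Q\zeta_*}}{\mu}}\ \log\frac{D^2}{\varepsilon}+\Big(\frac{Q\delta D}{\mu^2}\Big)^{1/4}\right]\right)$$

rounds.

### 6.2 Convex regime

**Theorem 2.** Let Assumptions 1 and 2 hold. After $T$ iterations, and hence at most $10\ell^2T$ rounds, Tandem satisfies

$$f(y_T)-f_*\le\frac{4D^2}{\tau T^2}\le\frac{52\,\ell D^2}{T^2}\Big(\frac LK+\delta+\sqrt{Q(\zeta_*+9\delta D)}\Big).$$

**Number of local steps.** If $\Lambda=L$, the server can simply run AGD. Otherwise it may reduce $K$ to the largest power of two not exceeding $L/\max\{\Lambda,\mu\}$, where $\mu=0$ in the convex regime. This changes only constants and gives $\ell\le\log_2(2L/\max\{\Lambda,\mu\})$. The linear rate then improves on AGD by a factor of order $\sqrt{L/\max\{\Lambda,\mu\}}$, up to logarithms of this same ratio.

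**Quadratics.** If $Q=0$ and $K\ge L/(\delta+\mu)$, Theorem 1 gives $\tilde O(\sqrt{1+\delta/\mu}\log\frac1\varepsilon)$ rounds for every $\zeta_*$.

**Size of the server stepsizes.** Tandem has gain at most $5K^2T^2$, where $T$ is the length of its longest stage (Appendix B.4). In Theorem 1, this does not depend on $\varepsilon$.

## 7 Limits of Server-Side Optimization

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $L,\zeta_*>0$, $\delta,Q\ge0$ and $B\ge2$, and let $K,R\ge1$ be integers. Suppose that $0<\mu\le c\Lambda$ and $0<D\le\zeta_*/\Lambda$. Then there is a problem with two $\mu$-strongly convex clients, satisfying Assumptions 1 and 2, on which every server method with gain $B$ has

$$\|\xi_R-x_*\|^2\ge\frac{D^2}{8}\exp\Big(-C\sqrt{\mu/\Lambda}\;R\log B\Big).$$

If $\sqrt{Q\zeta_*}\ge\Lambda/3$, the two losses can be chosen to differ by a linear function.

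**Tightness.** Suppose $\Lambda<L$, since otherwise AGD matches the bound. For $D\le\zeta_*/\Lambda$ we have $\delta D\le\zeta_*$, so the last term in Theorem 1 is absorbed by the first. For $\varepsilon\le D^2/64$, Theorems 1 and 3 then agree up to powers of $\log(L/\mu)$, among servers whose gain is polynomial in $L/\mu$. For larger $D$, we apply Theorem 3 with distance $\zeta_*/\Lambda$. The remaining gap is additive and independent of $\varepsilon$.

**Convex regime.** Take $\mu=c\Lambda/(R\log_2B)^2$ and use $f(x)-f_*\ge\frac\mu2\|x-x_*\|^2$. This gives
$$f(\xi_R)-f_*=\Omega\Big(\frac{\Lambda D^2}{R^2\log^2B}\Big).$$
So Theorem 2 is also tight up to logarithms when $\Lambda<L$ and $\zeta_*\ge\Lambda D$.

**When drift correction is necessary.** If the losses differ by linear functions, one corrected local solve finds $x_*$. With unmodified clients and $Q\zeta_*\ge L^2$, the same class of problems needs as many rounds as AGD, up to the factor $\log B$. More generally, given enough local steps, drift correction improves the worst-case linear rate by more than logarithms precisely when $\min\{L,\sqrt{Q\zeta_*}\}$ exceeds $\delta+\mu$ by more than logarithms.

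**Scope.** We do not treat gradient noise, partial participation or non-convex losses, and Tandem needs bounds on the problem constants. The lower bound concerns the class in Definition 2.

# Appendix

## A Basic Facts and Notation

Let $h$ be convex and $L$-smooth, let $\gamma\le1/L$, and put $G(x)=x-\gamma\nabla h(x)$. The map $G$ is nonexpansive, so $\|G(x)-p\|\le\|x-p\|+\gamma\|\nabla h(p)\|$ for every $p$. Iterating gives

$$\|G^k(x)-p\|\le\|x-p\|+\gamma k\|\nabla h(p)\|. \tag{3}$$

For every $u$ we also have

$$h(G^k(x))-h(u)\le\frac{\|x-u\|^2-\|G^k(x)-u\|^2}{2\gamma k}. \tag{4}$$

For $k=1$, this follows from convexity and $h(G(x))\le h(x)-\frac\gamma2\|\nabla h(x)\|^2$. For general $k$, sum over the steps and use that $h$ does not increase along them.

Each map $\nabla f_m-\nabla f$ is $\delta$-Lipschitz, so Minkowski's inequality yields

$$\zeta(y)\le\zeta(x)+\delta\|y-x\|. \tag{5}$$

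Finally, the choice (1) guarantees

$$\gamma L\le1,\qquad \ell\delta\tau\le\tfrac18,\qquad \ell Q\bar\zeta\tau^2\le\tfrac1{169}. \tag{6}$$

## B Upper Bounds

In B.1 and B.2 we fix one iteration, write $x=x_t$, and assume that $\zeta(x)\le\bar\zeta$. This assumption is verified in B.3. We put $y=\Phi_K(x)$, $g=(x-y)/\tau$, and

$$\phi(u)=f(u)+\frac1{2\tau}\|u-x\|^2,\qquad p=\arg\min\phi.$$

### B.1 One plain round

**Lemma 1.** For every $u$,
$$f(y)-f(u)\le\frac{\|x-u\|^2-\|y-u\|^2}{2\tau}+\frac\tau2\zeta(y)^2.$$

*Proof.* Let $y_m=G_m^K(x)$ and $V=\frac1M\sum_m\|y_m-y\|^2$. Averaging (4) over the clients gives
$$\frac1M\sum_mf_m(y_m)-f(u)\le\frac{\|x-u\|^2-\|y-u\|^2-V}{2\tau}.$$
By convexity, the identity $\sum_m(y_m-y)=0$ and Young's inequality,
$$\frac1M\sum_mf_m(y_m)\ge f(y)+\frac1M\sum_m\langle\nabla f_m(y)-\nabla f(y),y_m-y\rangle\ge f(y)-\frac\tau2\zeta(y)^2-\frac V{2\tau}.$$
Combining the two displays cancels $V$. ∎

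**Lemma 2.** If $\|g\|<2\bar\zeta$, then $\|x-p\|\le4\bar\zeta\tau$ and $\frac1M\sum_m\|\nabla f_m(p)\|\le6\bar\zeta$.

*Proof.* Strong convexity of $\phi$ gives
$$f(y)-f(p)\ge\frac{\|x-p\|^2+\|y-p\|^2-\|y-x\|^2}{2\tau}.$$
Together with Lemma 1 for $u=p$, this yields $2\|y-p\|^2\le\|y-x\|^2+\tau^2\zeta(y)^2$. Here $\|y-x\|\le2\bar\zeta\tau$, and $\zeta(y)\le2\bar\zeta$ by (5) and (6). Hence $\|y-p\|\le2\bar\zeta\tau$, and the first claim follows.

Next, $\|\nabla f(p)\|=\|x-p\|/\tau\le4\bar\zeta$, and $\zeta(p)\le\bar\zeta+4\delta\tau\bar\zeta\le2\bar\zeta$. The average of $\|\nabla f_m(p)\|$ is at most $\|\nabla f(p)\|+\zeta(p)$. ∎

### B.2 Amplified differences

**Lemma 3.** Let $\psi(h)=\gamma\sum_{j=0}^J2^j(1-\gamma h)^{2^j-1}$. Then $1\le(h+1/\tau)\psi(h)\le4$ for all $h\in[0,1/\gamma]$.

*Proof.* Put $\theta=1-\gamma h\in[0,1]$ and $\Sigma=\gamma\sum_{i=0}^{K-1}\theta^i$. Since $\theta^i$ is nonincreasing in $i$,
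$$\sum_{i=2^j-1}^{2^{j+1}-2}\theta^i\le2^j\theta^{2^j-1}\quad(j\ge0),\qquad 2^j\theta^{2^j-1}\le2\sum_{i=2^{j-1}}^{2^j-1}\theta^i\quad(j\ge1).$$
Summing over $j$ gives $\Sigma\le\psi(h)\le2\Sigma$. Also $h\Sigma=1-\theta^K$ and $\theta^K\le\Sigma/\tau\le1$. Thus $1\le(h+1/\tau)\Sigma\le2$. ∎

**Lemma 4.** Suppose that $\|g\|<2\bar\zeta$ and $\|w-p\|\le\|x-p\|$. Then the result $w^+$ of update (2) satisfies $\|w^+-p\|\le\frac45\|w-p\|$.

*Proof.* Let $H=\nabla^2f(p)$ and $\hat H=\int_0^1\nabla^2f(p+s(w-p))\,ds$. Then
$$r:=\nabla\phi(w)=(\hat H+I/\tau)(w-p).$$
By Lemma 2, $\|\hat H-H\|\le2Q\bar\zeta\tau$. Moreover, $\gamma\|r\|\le2\|w-p\|$, so both $x$ and $x'=x-\gamma r$ lie within $12\bar\zeta\tau$ of $p$.

*Linearizing the two runs.* By (3), the points $G_m^i(x)$ and $G_m^i(x')$ with $i\le K$ lie in the ball around $p$ of radius $\tau(12\bar\zeta+\|\nabla f_m(p)\|)$. Let $H_m^i$ be the mean of $\nabla^2f_m$ on the segment joining these two points. Then $0\preceq H_m^i\preceq LI$ and
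$$\|H_m^i-H\|\le e_m:=\delta+Q\tau\big(12\bar\zeta+\|\nabla f_m(p)\|\big).$$
Lemma 2 gives $\frac1M\sum_me_m\le\delta+18Q\bar\zeta\tau$.

Put $X_m^i=I-\gamma H_m^i$ and $\Pi_m^k=X_m^{k-1}\cdots X_m^0$, with $\Pi_m^0=I$. Then $G_m^k(x')-G_m^k(x)=-\gamma\Pi_m^kr$ holds exactly. Consequently,
$$w^+-p=\Big(I-\tfrac25S(\hat H+I/\tau)\Big)(w-p),\qquad S:=\frac\gamma M\sum_{m=1}^M\sum_{j=0}^J2^j\,\Pi_m^{2^j-1}.$$
Since $\|X_m^i\|\le1$ and $\gamma\sum_j2^j\le2\tau$, we have $\|S\|\le2\tau$.

*Comparing with $H$.* Let $Y=I-\gamma H$. Telescoping gives
$$\Pi_m^k-Y^k=\gamma\sum_{i=0}^{k-1}X_m^{k-1}\cdots X_m^{i+1}(H-H_m^i)Y^i.$$
We have $\|\gamma Y^iH\|\le\max_{0\le s\le1}s(1-s)^i\le\frac1{i+1}$ and $\gamma/\tau=1/K$. For $k\le2^J-1$, the harmonic sum $\sum_{i<k}\frac1{i+1}$ is at most $J$. Therefore
$$\|(\Pi_m^k-Y^k)(H+I/\tau)\|\le e_m\sum_{i=0}^{k-1}\Big(\frac1{i+1}+\frac1K\Big)\le\ell e_m.$$
Using (6), we obtain
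$$\begin{aligned}\|S(\hat H+I/\tau)-\psi(H)(H+I/\tau)\|&\le\|S\|\,\|\hat H-H\|+\|(S-\psi(H))(H+I/\tau)\|\\&\le4Q\bar\zeta\tau^2+2\tau\ell(\delta+18Q\bar\zeta\tau)\\&\le\tfrac14+\tfrac{40}{169}\le\tfrac12.\end{aligned}$$

By Lemma 3, $\|I-\frac25\psi(H)(H+I/\tau)\|\le\frac35$. The contraction factor is thus at most $\frac35+\frac25\cdot\frac12=\frac45$. ∎

**Lemma 5.** In both branches of Algorithm 1, the pair $(y^+,v)=(y_{t+1},v_t)$ satisfies $\|y^+-x\|\le4\eta\|v\|$ and

$$f(u)\ge f(y^+)+\langle v,u-x\rangle+\frac\eta2\|v\|^2\qquad\text{for all }u. \tag{7}$$

*Proof.* Suppose first that $\|g\|\ge2\bar\zeta$. Then $v=g$ and $\|y^+-x\|=2\eta\|v\|$. Substituting $y=x-\tau g$ into Lemma 1 gives
$$f(u)\ge f(y)+\langle g,u-x\rangle+\frac\tau2\big(\|g\|^2-\zeta(y)^2\big).$$
By (5) and (6), $\zeta(y)\le\bar\zeta+\delta\tau\|g\|\le\frac58\|g\|$. Hence $\zeta(y)^2\le\frac12\|g\|^2$, and (7) follows.

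Suppose now that $\|g\|<2\bar\zeta$. Applying Lemma 4 repeatedly, the final $w$ satisfies
$$\|w-p\|\le(4/5)^{8\ell}\|x-p\|\le5^{-\ell}\|x-p\|\le\frac{\|x-p\|}{5K}.$$
Put $b=x-w$, so that $\|b\|\ge\frac45\|x-p\|$. Since $v=\nabla f(w)$ and $L\tau+1\le2K$,
$$\|\tau v-b\|=\tau\|\nabla\phi(w)\|\le2K\|w-p\|\le\tfrac25\|x-p\|\le\tfrac12\|b\|.$$
This gives $\|b\|\le2\tau\|v\|=4\eta\|v\|$. Squaring it gives $\langle v,b\rangle\ge\frac\tau2\|v\|^2$. By convexity, $f(u)\ge f(w)+\langle v,u-x\rangle+\langle v,b\rangle$, which implies (7). ∎

### B.3 Proof of Theorem 2

Let $E_t=A_t(f(y_t)-f_*)+\frac12\|z_t-x_*\|^2$. We prove by induction that $E_t\le D^2/2$ and $\|y_t-x_*\|\le9D$. Both hold at $t=0$.

Assume that they hold at $t$. Then $\|z_t-x_*\|\le D$, so $\|x_t-x_*\|\le9D$. By (5), $\zeta(x_t)\le\bar\zeta$, and Lemma 5 applies.

Add (7) for $u=y_t$ and $u=x_*$, with weights $A_t$ and $a_t$. Using $A_{t+1}x_t=A_ty_t+a_tz_t$ and $\eta A_{t+1}=a_t^2$, we get
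$$A_tf(y_t)+a_tf_*\ge A_{t+1}f(y_{t+1})+a_t\langle v_t,x_*-z_t\rangle+\frac{a_t^2}2\|v_t\|^2.$$
The last two terms sum to $\frac12\|z_{t+1}-x_*\|^2-\frac12\|z_t-x_*\|^2$. Hence $E_{t+1}\le E_t$.

In particular, $a_t\|v_t\|=\|z_{t+1}-z_t\|\le2D$. By Lemma 5,
$$A_{t+1}\|y_{t+1}-x_t\|\le4a_t^2\|v_t\|\le8a_tD.$$
Therefore $A_{t+1}\|y_{t+1}-x_*\|\le9A_tD+a_tD+8a_tD=9A_{t+1}D$, which completes the induction.

Finally, $\sqrt{A_{t+1}}-\sqrt{A_t}=a_t/(\sqrt{A_{t+1}}+\sqrt{A_t})$ lies in $[\sqrt\eta/2,\sqrt\eta]$. Thus $\eta T^2/4\le A_T\le\eta T^2$, and
$$f(y_T)-f_*\le\frac{D^2}{2A_T}\le\frac{4D^2}{\tau T^2}.$$
The second inequality of the theorem follows from (1). ∎

### B.4 Proof of Theorem 1

Write $D_i=2^{-i}D$, and let $\tau_i,T_i$ be the parameters of stage $i$. If the stage starts within $D_i$ of $x_*$, Theorem 2 and strong convexity give
$$\|y_{T_i}-x_*\|^2\le\frac{8D_i^2}{\mu\tau_iT_i^2}\le D_{i+1}^2.$$
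Hence $\lceil\log_4(D^2/\varepsilon)\rceil$ stages suffice. By (1),
$$\frac1{\tau_i}\le13\ell\Big(\frac LK+\delta+\sqrt{Q\zeta_*}+3\sqrt{Q\delta D_i}\Big).$$
The total number of rounds is at most $10\ell^2\sum_i\big(1+\sqrt{32/(\mu\tau_i)}\big)$. Since $\sum_iD_i^{1/4}=O(D^{1/4})$, the claim follows. ∎

**The gain of Tandem.** We count coefficient weights as in Definition 2.

- Each $y_t$ is an earlier query, or an earlier query minus $\tau g$, so its weight is at most $1+K$.
- Each $v_t$ is a received pseudo-gradient. Hence $z_t$ and $x_t$ have weight at most $1+K+LA_T\le1+K+KT^2$.
- In (2), $x'-x_t$ has weight at most $3$. Each difference of runs has weight at most $3+2K$, so the new $w$ has weight at most $1+\frac45K(3+2K)$.

All queries and the output therefore have weight at most $5K^2T^2$.

## C Lower Bound

We build one normalized problem for each term of $\Lambda$. All three use the chain quadratic of Nesterov (2018), and the second uses the splitting of Arjevani and Shamir (2015). In the third, drift quickly carries both clients out of the region in which the chain is visible.

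### C.1 Three normalized problems

Fix an integer $n\ge1$ and numbers $0<\hat\mu\le1/12$ and $0<\hat D\le1$. In this appendix, subscripts on $x\in\mathbb R^{2n}$ denote coordinates.

Let $q\in(0,1)$ solve $q+1/q=2+\hat\mu$. Then $q\ge3/4$. Also $\log(1/q)\le\sqrt{\hat\mu}$, because $2\cosh t-2\ge t^2$. Choose $\beta>0$ so that the vector $x^*$ with $x^*_j=\beta q^j$ has norm $\hat D$. Then $\beta\le4/3$. Define $P=\sum_{j=0}^{2n}P_j$, where
$$P_0=\tfrac12(\beta-x_1)^2,\qquad P_j=\tfrac12(x_j-x_{j+1})^2\ \ (1\le j<2n),\qquad P_{2n}=\tfrac{1-q}2x_{2n}^2.$$
We have $0\preceq\nabla^2P\preceq4I$, and substitution shows that $\nabla P(x^*)+\hat\mu x^*=0$.

**Problem I.** Both clients have the loss $P+\frac{\hat\mu}2\|x\|^2$.

**Problem II.** The losses are $2P_{\rm even}+\frac{\hat\mu}2\|x\|^2$ and $2P_{\rm odd}+\frac{\hat\mu}2\|x\|^2$, where $P_{\rm even}$ and $P_{\rm odd}$ sum the $P_j$ of each parity. Each of these two sums has Hessian between $0$ and $2I$. So the Hessian dissimilarity is at most $2$, and the heterogeneity at $x^*$ is at most $\beta+2\hat D\le4$.

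**Problem III.** The variable is $z=(x,s)\in\mathbb R^{2n}\times\mathbb R$. Fix two smooth functions on $[0,\infty)$:

- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$;
- $\omega$ is convex, vanishes on $[0,1]$, and has $\omega'=1$ on $[2,\infty)$.

Put $h(z)=\chi(\|z\|^2)P(x)$ and $W(z)=\frac12\omega(\|z\|^2)$. On the ball $\|z\|^2\le3$, the function $P$ and its derivatives are bounded by absolute constants. By the product and chain rules, the second and third derivatives of $h$ and $W$ are bounded everywhere, in operator norm, by an absolute constant $C_0$. Define
$$F(z)=h(z)+C_0W(z)+\tfrac{\hat\mu}2\|z\|^2.$$

We have $\nabla^2W=\omega'I+2\omega''zz^\top\succeq0$. Where $\|z\|^2\le2$, the Hessian of $h$ is that of $P$. Elsewhere, $\nabla^2W=I$. Hence $\nabla^2F\succeq\hat\mu I$ everywhere. The gradient is

$$\nabla F(z)=\sigma(z)\,z+\chi(\|z\|^2)\,(\nabla P(x),0),\qquad \sigma=2\chi'P+C_0\omega'+\hat\mu. \tag{8}$$

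It vanishes at $(x^*,0)$, since $\|x^*\|\le1$.

Fix an absolute constant $C_1\ge7$ that bounds $|\sigma|$, $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$. The two clients have the losses $F(z)\mp3C_1s$. Their Hessians coincide, and their gradient heterogeneity is $3C_1$.

In all three problems, the losses are $\hat\mu$-strongly convex and $C_1$-smooth.

### C.2 Progress in one round

Define
$$|x|_\circ=\max_j2^j|x_j|,\qquad N(x)=\max\{\beta,|x|_\circ\}.$$
In Problem III, these quantities ignore the coordinate $s$.

**Lemma 6.** Consider a round started at any point $\xi$, with client stepsize $\hat\gamma\le1/C_1$ and $k$ local steps. In Problem I, assume also that $\hat\gamma k\le1/C_1$. Then the pseudo-gradient $\hat g$ satisfies $|\hat g|_\circ\le2C_1e^{10}N(\xi)$.

*Proof.* The $j$th coordinate of $\nabla P$ involves only $x_j$ and its neighbors, where $\beta$ is the left neighbor of $x_1$. This gives $|\nabla P(x)|_\circ\le5N(x)$. The same calculation bounds the client gradients in Problem II by $7N(x)$. Using (8) for Problem III, every client gradient in all three problems has $|\cdot|_\circ\le2C_1N(x)$. In particular, one local step multiplies $N$ by at most $1+2C_1\hat\gamma$.

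The pseudo-gradient is an average of client gradients along the local runs. It therefore suffices to show that $N\le e^{10}N(\xi)$ along each run.

In Problem I, $N$ grows by at most $(1+2C_1\hat\gamma)^k\le e^2$.

In Problem II, a client couples each coordinate with at most one fixed neighbor. A step replaces the coordinate by a combination of itself and that neighbor, with nonnegative coefficients of sum at most one. The largest absolute value within each pair never increases, so $N\le2N(\xi)$ throughout.

In Problem III, consider the client with loss $F-3C_1s$. The other client is symmetric. By (8), the last coordinate evolves as
$$s^+=(1-\hat\gamma\sigma)s+3C_1\hat\gamma.$$
If $|s|<2$, then $s^+\ge s+C_1\hat\gamma$. If $s\ge2$, then $s^+\ge2(1-\hat\gamma\sigma)+3C_1\hat\gamma\ge2$, since $1-\hat\gamma\sigma\ge0$. So at most $1+4/(C_1\hat\gamma)$ steps start with $|s|<2$. Together they multiply $N$ by at most $\exp(2C_1\hat\gamma+8)\le e^{10}$.

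Every other step starts with $\|z\|^2\ge4$. There $\chi=0$ and $\sigma=C_0+\hat\mu\in[0,C_1]$. Such a step multiplies $x$ by a scalar in $[0,1]$ and cannot increase $N$. ∎

### C.3 Proof of Theorem 3

Take $c=1/(72C_1)$, let the initial model be the origin, and set
$$\lambda=\frac\Lambda{6C_1},\qquad \rho=\frac{2\zeta_*}\Lambda,\qquad \hat\mu=\frac\mu\lambda,\qquad \hat D=\frac D\rho,\qquad n=\Big\lceil\log_{3/2}\big(2(e^{10}B)^R\big)\Big\rceil.$$
The hypotheses give $\hat\mu\le1/12$ and $\hat D\le1$.

At least one of $L/K$, $\delta$ and $\sqrt{Q\zeta_*}$ is at least $\Lambda/3$. Choose Problem I, II or III accordingly, and rescale its losses $\hat f_m$ to $f_m(z)=\lambda\rho^2\hat f_m(z/\rho)$.

*The assumptions hold.* The rescaled losses are $\mu$-strongly convex and have smoothness constant $C_1\lambda\le L$. The minimizer has norm $D$, and the heterogeneity there is at most $3C_1\lambda\rho=\zeta_*$. The Hessian dissimilarity vanishes except in Problem II, where it is at most $2\lambda\le\delta$. The Hessian is constant except in Problem III, where its Lipschitz constant is at most
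$$\frac{C_1\lambda}\rho=\frac{\Lambda^2}{12\zeta_*}\le Q.$$

*Lemma 6 applies.* In the normalized variable $\hat\xi=\xi/\rho$, the client stepsize is $\hat\gamma=\gamma\lambda\le1/C_1$. In Problem I we also have $\hat\gamma k\le\lambda K/L\le1/(2C_1)$. The true and normalized pseudo-gradients are related by $g=\lambda\rho\,\hat g$. Since $\lambda/L\le1/(6C_1)$, Lemma 6 gives
$$\Big|\frac{g_i}{L\rho}\Big|_\circ\le e^{10}N(\hat\xi_i).$$

*The output is far from the solution.* A diagonal matrix $U$ satisfies $|Ux|_\circ\le\|U\|\,|x|_\circ$. Definition 2 therefore implies $N(\hat\xi_r)\le e^{10}B\max_{i<r}N(\hat\xi_i)$. As $N(\hat\xi_0)=\beta$, we obtain
$$N(\hat\xi_R)\le(e^{10}B)^R\beta\le\tfrac12(3/2)^n\beta.$$
For $n<j\le2n$, the $j$th coordinate of $\hat\xi_R$ thus has absolute value at most $\frac12\beta(3/4)^j\le\frac12x^*_j$. Consequently,
$$\|\xi_R-x_*\|^2\ge\frac{\rho^2}4\sum_{j=n+1}^{2n}(x_j^*)^2=\frac{D^2}4\cdot\frac{q^{2n}}{1+q^{2n}}\ge\frac{D^2}8e^{-2n\sqrt{\hat\mu}}.$$
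Since $n=O(R\log B)$ and $\hat\mu=6C_1\mu/\Lambda$, the theorem follows. ∎
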